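\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title[Spectrum assignability in a nonuniform framework]{Controllability and the resolution of spectrum assignment in a nonuniform framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which sets can be obtained, by linear feedback, as the nonuniform exponential dichotomy spectrum of a linear nonautonomous control system in $\R^n$. For bounded coefficients and bounded gains we find an exact threshold. Let $\nu_u$ be the exponential growth rate in $t$ of the input amplitude needed to drive a unit state to the origin during $[t,\rho t]$, in the limit $\rho\downarrow1$. If $\|B\|^2$ has positive lower mean over these intervals for each $\rho>1$, then every union of at most $n$ disjoint compact intervals longer than $2\nu_u$ is assignable, while shorter intervals located far enough to the left are not. If the condition on $B$ fails, no length suffices. We also characterize the bounded systems for which bounded gains assign all such unions, isolated points included. For plants with nonuniform bounded growth and locally bounded gains, we place the threshold between two numbers which coincide when the growth is uniform.
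\end{abstract}

\maketitle

\section{Introduction}
Pole placement expresses controllability as the freedom to prescribe a spectrum. This work measures how much of that freedom survives when controllability deteriorates with time. We consider the control system
\begin{equation}\label{control}
\dot x=A(t)x+B(t)u,\qquad t\ge0,
\end{equation}
with $x\in\R^n$, $u\in\R^p$ and measurable, locally bounded coefficients. Its \emph{plant} is $\dot x=A(t)x$. A \emph{gain} $F$ defines the input $u=-F(t)x$ and the closed loop system
\begin{equation}\label{closed}
\dot x=[A(t)-B(t)F(t)]x.
\end{equation}

For constant coefficients, Wonham's theorem \cite{Wonham} says that the eigenvalues of \eqref{closed} can be prescribed exactly when \eqref{control} is controllable. For bounded nonautonomous systems, eigenvalues are replaced by the uniform dichotomy spectrum and controllability by Kalman's uniform complete controllability (UCC), see \cite{Kalman,Babiarz}.

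Huerta, Monz\'on and Robledo \cite{HMR} introduced nonuniform complete controllability (NUCC), which allows the gramian to degenerate exponentially, and used it to move the nonuniform dichotomy spectrum $\Sigma_{NU}$ to the left. They ask \cite[Section 5]{HMR} whether a given set $\mathcal S$ can be realized as $\Sigma_{NU}(A-BF)$. We will see that the answer involves a phenomenon absent from the uniform theory. Feedback has a finite \emph{resolution}: spectral intervals can be placed anywhere, but their length is limited from below by the rate at which controllability is lost.

\subsection{Novelty of this work}
Our main result, Theorem \ref{T1}, computes this resolution for every system with bounded coefficients, when the gains are also required to be bounded. It equals $2\nu_u$ if $B$ is \emph{persistent}, and $+\infty$ otherwise. Here $\nu_u$ is the growth exponent of the open loop cost of null control, and persistence means that $\|B\|^2$ has positive lower mean on the intervals $[t,\rho t]$ for each $\rho>1$. Above the threshold the assignment is exact. The gain stays bounded even when the open loop cost grows exponentially.

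Theorem \ref{T2} deals with the plants of \cite{HMR}, which have nonuniform bounded growth with some nonuniformity $\eta$, and with locally bounded gains. The resolution then lies between $2\nu_x$ and $2\nu_x+4\eta$, where $\nu_x$ measures the unavoidable overshoot of the state.

Theorem \ref{T3} is a counterpart of Wonham's theorem for $\Sigma_{NU}$. For bounded coefficients and gains, it gives a necessary and sufficient condition for assignability with no restriction on lengths.

\subsection{Notations and basic settings}
We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $e_1,\dots,e_n$ for the canonical basis. Symmetric matrices are ordered as quadratic forms. The transition matrix of $\dot x=V(t)x$ is $\Phi_V(t,s)$. The lower and upper limits of $t^{-1}\ln|x(t)|$ as $t\to+\infty$ are $\chi^-(x)$ and $\chi^+(x)$. Inputs and gains are always measurable and locally bounded, and bounds on them are understood almost everywhere.

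\subsection{Structure of the article}
Section 2 recalls the spectrum, defines the resolution and reviews earlier results. Section 3 introduces the exponents $\nu_u$ and $\nu_x$ and gives examples. Section 4 states and proves the three theorems, and Section 5 describes what remains open.

\section{Spectrum and assignability: basic notions and preliminaries}

\subsection{The nonuniform dichotomy spectrum}
We follow the conventions of \cite{HMR}; see also \cite{Barreira,Chu,Zhang}.

\begin{definition}
The system $\dot x=V(t)x$ has \textbf{nonuniform bounded growth} with constants $K_0,a>0$ and $\eta\ge0$ if
\[
\|\Phi_V(t,s)\|\le K_0e^{\eta s+a|t-s|}\quad\text{for all }t,s\ge0.
\]
It has a \textbf{nonuniform exponential dichotomy} (NUED) if there are projectors $P(t)$ with $P(t)\Phi_V(t,s)=\Phi_V(t,s)P(s)$ and constants $M\ge1$, $\lambda>\varepsilon\ge0$ such that
\[
\begin{array}{rcll}
\|\Phi_V(t,s)P(s)\|&\le&Me^{\varepsilon s-\lambda(t-s)}&\text{for }t\ge s\ge0,\\
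\|\Phi_V(t,s)[I-P(s)]\|&\le&Me^{\varepsilon s-\lambda(s-t)}&\text{for }s\ge t\ge0.
\end{array}
\]
The spectrum $\Sigma_{NU}(V)$ consists of those $\gamma\in\R$ for which $\dot x=[V(t)-\gamma I]x$ has no NUED.
\end{definition}

\begin{lemma}\label{Lexp}
Assume that $\dot x=[V(t)-\gamma I]x$ has a NUED with data $P,\lambda,\varepsilon$, and let $x\ne0$ solve $\dot x=V(t)x$. If $x(0)$ is in the range of $P(0)$, then $\chi^+(x)\le\gamma-\lambda$. Otherwise $\chi^-(x)\ge\gamma+\lambda-\varepsilon$. Consequently, for any nonzero solution, each real number in $[\chi^-(x),\chi^+(x)]$ belongs to $\Sigma_{NU}(V)$.
\end{lemma}

\begin{proof}
The first claim is the first dichotomy estimate with $s=0$. For the second, apply the other estimate to $[I-P(0)]x(0)=\Phi_V(0,t)[I-P(t)]x(t)$.
\end{proof}

The next lemma is the origin of the factor $2$ in our results: a spectrum of diameter $\ell$ allows a nonuniformity close to $\ell/2$.

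\begin{lemma}\label{Lwidth}
Assume that $\dot x=V(t)x$ has nonuniform bounded growth and that $\Sigma_{NU}(V)\subset[\beta-\ell,\beta]$. For each $\delta>0$ there is $M$ such that
\[
\|\Phi_V(t,s)\|\le Me^{(\ell/2+\delta)s+(\beta+\delta)(t-s)}\quad\text{for }t\ge s\ge0.
\]
\end{lemma}

\begin{proof}
The exponents $\chi^\pm$ of nonzero solutions are finite, so they lie in $[\beta-\ell,\beta]$ by Lemma \ref{Lexp}. By the same lemma, the dichotomy at $\beta+\delta$ has $P=I$ and the one at $\beta-\ell-\delta$ has $P=0$. Hence there are $M_0$, $\varepsilon\ge0$ and $b$ with $b+\varepsilon<\beta+\delta$ such that, for $t\ge s$,
\[
\|\Phi_V(t,s)\|\le M_0e^{\varepsilon s+b(t-s)},\qquad \|\Phi_V(0,s)\|\le M_0e^{-(\beta-\ell-\delta)s}.
\]
Writing $\Phi_V(t,s)=\Phi_V(t,0)\Phi_V(0,s)$ gives a second estimate,
\[
\|\Phi_V(t,s)\|\le M_0^2e^{(b-\beta+\ell+\delta)s+b(t-s)}.
\]
The geometric mean of the two estimates of $\|\Phi_V(t,s)\|$ proves the lemma.
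\end{proof}

\subsection{Assignability}
By a \emph{spectral set} we mean a nonempty union of at most $n$ disjoint compact intervals, which may be points. A gain is \emph{admissible} if \eqref{closed} has nonuniform bounded growth. When $A$ and $B$ are bounded, so is $A-BF$ for bounded $F$, and such gains are admissible.

\begin{definition}
The gain $F$ \textbf{assigns} $\mathcal S$ if $\Sigma_{NU}(A-BF)=\mathcal S$. The \textbf{resolution} $\mathcal R$ of \eqref{control} is the infimum of the numbers $\ell\ge0$ such that every spectral set whose intervals have length at least $\ell$ is assigned by an admissible gain. We put $\inf\emptyset=+\infty$. The resolution $\mathcal R_b$ is defined in the same way with bounded gains.
\end{definition}

The closest published results belong to the uniform framework. Ikeda, Maeda and Kodama \cite{Ikeda} proved that, for bounded coefficients, UCC is equivalent to uniform stabilizability at every rate by bounded gains. Babiarz, Cuong, Czornik and Doan \cite{Babiarz} showed, under their boundedness and regularity assumptions, that UCC is also equivalent to assignability of the uniform dichotomy spectrum; see \cite{Anh} for a local version. The control of other Lyapunov invariants under UCC is developed in \cite{MP,Kozlov}. From that theory we take the idea of making the closed loop follow a model system along a sequence of times.

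In the nonuniform framework, \cite{HMR} addresses stabilization and \cite{HM} gives a converse under additional hypotheses. Following a model is not enough here, because nonuniform changes of variables need not preserve $\Sigma_{NU}$ \cite{JG}. We will have to determine their effect exactly.

\section{The cost of controllability in a nonuniform framework}

\subsection{Cost exponents: definition and consequences}
Let $\mathcal U(s,t,x_0)$ be the set of inputs on $[s,t]$ whose trajectory $x$ goes from $x(s)=x_0$ to $x(t)=0$. We define
\[
C_u(s,t)=\sup_{|x_0|=1}\ \inf_{u\in\mathcal U(s,t,x_0)}\ \sup_{[s,t]}|u|,\qquad
C_x(s,t)=\sup_{|x_0|=1}\ \inf_{u\in\mathcal U(s,t,x_0)}\ \sup_{[s,t]}|x|.
\]
Both costs are nonincreasing in $t$, since a trajectory can rest at the origin.

\begin{definition}
For $\rho>1$ let
\begin{gather*}
\nu_u(\rho)=\limsup_{t\to+\infty}\frac{\ln^+C_u(t,\rho t)}{t},\qquad
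\nu_x(\rho)=\limsup_{t\to+\infty}\frac{\ln^+C_x(t,\rho t)}{t},\\
d(\rho)=\liminf_{t\to+\infty}\frac1{(\rho-1)t}\int_t^{\rho t}\|B(s)\|^2\,ds.
\end{gather*}
The \textbf{input exponent} $\nu_u$ and the \textbf{state exponent} $\nu_x$ are the suprema over $\rho>1$ of $\nu_u(\rho)$ and $\nu_x(\rho)$, that is, their limits as $\rho\downarrow1$. The matrix $B$ is \textbf{persistent} if $d(\rho)>0$ for every $\rho>1$.
\end{definition}

Persistence involves only the norm of $B$; any nonzero constant matrix is persistent. If $\|A\|\le a$ and $B$ is bounded, variation of constants gives $\nu_x(\rho)\le\nu_u(\rho)+a(\rho-1)$, so $\nu_x\le\nu_u$.

To compare with NUCC, recall the gramian
\[
W(s,t)=\int_s^t\Phi_A(s,\tau)B(\tau)B^T(\tau)\Phi_A^T(s,\tau)\,d\tau.
\]
We use the first NUCC inequality of \cite{HMR} with a fixed horizon: there are $\sigma,\alpha_0,\alpha_1>0$ and $\mu_0,\mu_1\ge0$ such that
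\begin{equation}\label{NUCC}
\alpha_0e^{-2\mu_0t}I\le W(t,t+\sigma)\le\alpha_1e^{2\mu_1t}I\quad\text{for all }t\ge0.
\end{equation}

\begin{remark}
In \cite{HMR}, the constants $\alpha_i$ are functions of $\sigma$ and \eqref{NUCC} is required for $\sigma\ge\sigma_0(t)$, with $\sigma_0$ arbitrary. Some restriction on $\sigma_0$ is needed, since otherwise every bounded, completely controllable system satisfies the condition. Indeed, for each integer $k\ge0$ choose $\tau_k>k$ with $W(k,\tau_k)>0$, and let $\sigma_0(t)=\tau_{\lceil t\rceil}$. If $\|A\|\le a$ and $\sigma\ge\sigma_0(t)$, then
\[
W(t,t+\sigma)\ge e^{-2a}\min_{k\le\sigma}\lambda_{\min}(W(k,\tau_k))\,I,
\]
and the upper bound is automatic.
\end{remark}

\begin{lemma}\label{LNUCC}
If the plant has nonuniform bounded growth with constants $(K_0,a,\eta)$ and \eqref{NUCC} holds, then $\nu_x\le\mu_0+\mu_1+\eta$. If moreover $A$ and $B$ are bounded, then $\nu_u\le2\mu_0$.
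\end{lemma}

\begin{proof}
Put $W=W(s,s+\sigma)$. On $[s,s+\sigma]$, Kalman's input and its trajectory are
\[
u(t)=-B^T(t)\Phi_A^T(s,t)W^{-1}x_0,\qquad x(t)=\Phi_A(t,s)[W-W(s,t)]W^{-1}x_0.
\]
Since $0\le W-W(s,t)\le W$, we have $\|[W-W(s,t)]W^{-1}\|\le\|W\|^{1/2}\|W^{-1}\|^{1/2}$. Both claims follow.
\end{proof}

In the opposite direction, a rapidly stable closed loop bounds the costs.

\begin{lemma}\label{Lcost}
Let the plant have nonuniform bounded growth with constants $(K_0,a,\eta)$. Assume that, for some $\varepsilon\ge0$,
\begin{equation}\label{stable}
\|\Phi_{A-BF}(t,s)\|\le Me^{\varepsilon s-\lambda(t-s)}\quad\text{for }t\ge s\ge0,
\end{equation}
and let $\rho>1$ satisfy $(\lambda-a)(\rho-1)>\varepsilon+\eta\rho$. Then $\nu_x(\rho)\le\varepsilon$. If $\|A\|\le a$ (so that $\eta=0$ is allowed) and $\|F\|\le K$, with $K>0$, then also
\[
\nu_u(\rho)\le\varepsilon\qquad\text{and}\qquad d(\rho)\ge K^{-2}\Big(\lambda-a-\frac{\varepsilon}{\rho-1}\Big)^2>0.
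\]
\end{lemma}

\begin{proof}
On $[s,\rho s]$ consider
\[
U(t)=\Phi_{A-BF}(t,s)-\Phi_A(t,\rho s)\Phi_{A-BF}(\rho s,s).
\]
Then $\dot U=AU-BF\Phi_{A-BF}(\cdot,s)$ and $U(\rho s)=0$. By the assumption on $\rho$, the subtracted term tends uniformly to zero as $s\to+\infty$. Thus $\|U(s)^{-1}\|\le2$ for large $s$. The trajectory $U(t)U(s)^{-1}x_0$ drives a unit vector $x_0$ to the origin, with $|x(t)|\le2Me^{\varepsilon s}+1$ and $|u(t)|\le2M\|F(t)\|e^{\varepsilon s}$. This bounds the exponents.

In the bounded case,
\[
\|\Phi_{A-BF}(\rho s,s)\|\ge\exp\Big(-a(\rho-1)s-K\int_s^{\rho s}\|B\|\Big).
\]
Comparing with \eqref{stable} and using the Cauchy--Schwarz inequality gives the bound for $d(\rho)$.
\end{proof}

\subsection{Three examples}\label{examples}
Let $\mu>0$.

\smallskip\noindent a) Consider $\dot x_1=e^{-\mu t}x_2$, $\dot x_2=u$. In the variables $(e^{\mu t}x_1,x_2)$ this is a controllable autonomous system. Hence $\nu_u\le\mu$, and \eqref{NUCC} holds with $\mu_0=\mu$, $\mu_1=0$. Driving $x_1(s)=1$ to zero requires $\sup|x_2|\ge\mu e^{\mu s}$. Therefore $\nu_x=\nu_u=\mu$.

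\smallskip\noindent b) For $\dot x_1=u_1$, $\dot x_2=e^{-\mu t}u_2$, any state can be driven to the origin along a segment. Here $\nu_x=0$ and $\nu_u=\mu$.

\smallskip\noindent c) The system $\dot x_1=e^{-t}x_2$, $\dot x_2=e^tx_1+u$ is autonomous and controllable in the variables $(e^tx_1,x_2)$. So its plant has nonuniform bounded growth, $\nu_u\le1$, and $B$ is persistent. Yet no bounded gain stabilizes it. For large $t$, both off--diagonal entries of $A-BF$ are positive, so the positive quadrant is invariant and $x_1$ is nondecreasing there.

\section{Feedback assignability of the nonuniform spectrum}

\subsection{Main results}

\begin{theorem}\label{T1}
Let $A$ and $B$ be bounded. Then
\[
\mathcal R_b=\begin{cases}2\nu_u&\text{if $B$ is persistent},\\+\infty&\text{otherwise}.\end{cases}
\]
More precisely:
\begin{itemize}
\item[i)] If $B$ is persistent, every spectral set whose intervals are all longer than $2\nu_u$ is assigned by a bounded gain.
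\item[ii)] Let $\ell\ge0$. If $\ell<2\nu_u$, or if $B$ is not persistent, there is $\beta_0$ such that no bounded gain achieves $\Sigma_{NU}(A-BF)\subset[\beta-\ell,\beta]$ with $\beta\le\beta_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let the plant have nonuniform bounded growth with constants $(K_0,a,\eta)$. Then
\[
2\nu_x\le\mathcal R\le2\nu_x+4\eta.
\]
In particular, $\mathcal R=2\nu_x$ when the growth is uniform, that is, when $\eta=0$.
\end{theorem}

\begin{theorem}\label{T3}
Let $A$ and $B$ be bounded. Every spectral set is assigned by a bounded gain if and only if $\nu_u=0$ and $\inf_{\rho>1}d(\rho)>0$.
\end{theorem}

Some comments are in order.

\smallskip\noindent 1.- By Lemma \ref{LNUCC} and Theorem \ref{T2}, nonuniform bounded growth and \eqref{NUCC} allow us to assign every spectral set whose intervals are longer than $2(\mu_0+\mu_1)+6\eta$. Example a) attains this bound, with $\mathcal R=\mathcal R_b=2\mu$. Thus, with a fixed horizon, the question in \cite{HMR} has a positive answer for long intervals and a negative one in general.

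\smallskip\noindent 2.- The two resolutions can differ: example b) has $\mathcal R=0$ and $\mathcal R_b=2\mu$.

\smallskip\noindent 3.- Example c) explains why $A$ is assumed bounded in Theorem \ref{T1}.

\smallskip
The proof also gives the best nonuniformity compatible with arbitrary decay rates.

\begin{corollary}\label{C1}
Let $A$ and $B$ be bounded and let $B$ be persistent. If $\varepsilon>\nu_u$, then for every $\lambda>0$ there are a bounded gain and a constant $M$ satisfying \eqref{stable}. If $0\le\varepsilon<\nu_u$, this is impossible for all large $\lambda$.
\end{corollary}

For stationary random coefficients, plain controllability already implies the conditions of Theorem \ref{T3}.

\begin{corollary}\label{C2}
Let $(\vartheta_t)$ be a measurable, measure preserving, ergodic flow on a probability space. Let $A(t)=\mathbf A(\vartheta_t\omega)$ and $B(t)=\mathbf B(\vartheta_t\omega)$, with $\mathbf A,\mathbf B$ bounded and measurable. Assume that for some $\sigma$ the gramian $W(0,\sigma)$ is invertible with positive probability. Then, for almost every $\omega$, every spectral set is assigned by a bounded gain depending on $\omega$.
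\end{corollary}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
We divide the proof into six steps.

\medskip\noindent\textit{Step 1: The obstruction.}
If $\ell<2\nu_u$, choose $\rho>1$ and $\delta>0$ with $\nu_u(\rho)>\ell/2+\delta$. If $B$ is not persistent, choose $\rho$ with $d(\rho)=0$ and take $\delta=1$. Suppose that a bounded gain achieves $\Sigma_{NU}(A-BF)\subset[\beta-\ell,\beta]$. Lemma \ref{Lwidth} gives \eqref{stable} with $\varepsilon=\ell/2+\delta$ and $\lambda=-\beta-\delta$. For $\beta$ below a number independent of $F$, Lemma \ref{Lcost} applies and contradicts the choice of $\rho$. This proves Theorem \ref{T1} ii). The same argument, with admissible gains and $\nu_x$, gives $\mathcal R\ge2\nu_x$.

\medskip\noindent\textit{Step 2: Steering ellipsoids with bounded gains.}
We will control the image of an ellipsoid under the closed loop.

\begin{definition}
Let $J=[s_0,s_1]$ have length $T$, and let $v>0$. A \textbf{steering} on $J$ with rate $v$ and bounds $(M_+,M_-)$ is a continuous map $Q_0\mapsto F\in L^\infty(J)$, defined for the positive definite matrices with $\|Q_0^{\pm1}\|\le e^{2vT}$, such that
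\[
Q(t)=\Phi_{A-BF}(t,s_0)\,Q_0\,\Phi^T_{A-BF}(t,s_0)
\]
satisfies $Q(s_1)=I$ and $M_-^{-2}I\le Q(t)\le M_+^2I$ on $J$.
\end{definition}

The equation for $Q$ is linear in the pair $(Q,FQ)$. This is the standard starting point of covariance steering, see \cite{CGP} and, for related reachability results, \cite{AG,LZT}. What we need in addition is quantitative. In the next proposition the cost $e^{LT}$ enters $M_+$ to the first power, is absent from $M_-$, and enters the gain only through $L$.

\begin{proposition}\label{Psteer}
There is $C=C(n)\ge1$ with the following property. Let $\|A\|\le a$ with $a\ge1$, and $\|B\|\le1$. Given $\theta\in(0,1]$ and $L,v>0$, there is $T_*\ge1$ such that, if $J$ has length $T\ge T_*$ and
\begin{itemize}
\item[\textbf{(H1)}] $\int_J\|B\|^2\ge\theta T$,
\item[\textbf{(H2)}] $C_u(s,s')<e^{LT}$ for every $[s,s']\subset J$ of length at least $\theta T/C$,
\end{itemize}
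then $J$ carries a steering with rate $v$ for which
\[
M_+=e^{LT+C(a+v)T},\qquad M_-=e^{C(a+v)T},\qquad \|F\|\le C(a+v+L)/\theta.
\]
\end{proposition}

A bounded gain can produce a large input only while the state is large. We therefore inflate the state on purpose, apply the expensive input, and deflate. The use of an auxiliary excursion is in the spirit of Coron's return method \cite{Coron}. Each excursion leaves a large residue, but $n$ residues lying in a hyperplane can be made to cancel.

\begin{proof}
\emph{(a) A coordinate on which the input acts strongly.}
Put
\[
m=\int_J\|B\|^2,\qquad k_0=\frac{4naT}{m}\le\frac{4na}{\theta},\qquad D=e^{(4n+1)aT}.
\]
The matrix $Z(t)=\Phi_{A-k_0BB^T}(t,s_0)$ satisfies $\|Z(t)^{\pm1}\|\le D$ on $J$. Let $\Psi=(Z^{-1})^T$ and $z=\|\Psi\|_{\mathrm F}$. From $\dot\Psi=(-A^T+k_0BB^T)\Psi$ we get
\[
\frac{d}{dt}\ln z\le a+k_0\frac{\|B^T\Psi\|_{\mathrm F}^2}{z^2}.
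\]
We have $z(s_0)=\sqrt n$. The arithmetic--geometric mean inequality and Liouville's formula give
\[
z(s_1)\ge\sqrt n\,(\det\Psi(s_1))^{1/n}\ge\sqrt n\,e^{-aT+k_0m/n}.
\]
Hence $\int_J\|B^T\Psi\|_{\mathrm F}^2/z^2\ge m/n-2aT/k_0=m/(2n)$. So, for some $\xi\in\{e_1,\dots,e_n\}$, the functions
\[
b=B^T\Psi\xi,\qquad h=|b|/z\le1
\]
satisfy $\int_Jh^2\ge\theta T/(2n^2)$.

Divide $J$ into $N=2n(3n+2)$ consecutive intervals, called \emph{pieces}, on which $h^2$ has the same integral $m_0$. Each has length at least $m_0\ge\theta T/(2n^2N)$. We take $C\ge2n^2N$, so that \textbf{(H2)} applies to every piece.

The substitution $x=Zy$, $u=-k_0B^Tx+w$ transforms \eqref{control} into
\begin{equation}\label{driftless}
\dot y=\tilde Bw,\qquad\tilde B=Z^{-1}B,\qquad\|\tilde B\|\le\|Z^{-1}\|\le z,\qquad\xi^T\tilde B=b^T.
\end{equation}
Define
\[
E=e^{2vT}D^2,\qquad\Lambda=e^{LT}D^4E,\qquad k=\frac{\ln(1+\Lambda)}{m_0}.
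\]
For $T\ge1$ we have $1\le k\le C_1(a+v+L)/\theta$, where $C_1$ depends only on $n$. As $k_0$ and $k$ are bounded independently of $T$, we can fix $T_*$ so that
\begin{equation}\label{Tstar}
4n(1+k_0)(1+T)^2(1+2kT)\le D\quad\text{whenever }T\ge T_*.
\end{equation}

\emph{(b) Two kinds of input on a piece $[s,s']$.}
The \emph{ascent} is the input
\[
w=k(f+\Lambda^{-1})\frac{b}{z^2},\qquad f(t)=\Lambda^{-1}\Big(\exp\Big(k\int_s^th^2\Big)-1\Big).
\]
Here $f$ goes from $0$ to $1$ and $b^Tw=\dot f$. The \emph{descent} is obtained by replacing $\int_s^t$ with $\int_t^{s'}$ and changing the sign of $w$; then $f$ goes from $1$ to $0$ and again $b^Tw=\dot f$. Each of these inputs displaces $y$ by at most $2kT$. If we apply $rw$, with $|r|\le\Lambda$, starting from $\xi^Ty(s)=rf(s)$, then $\xi^Ty=rf$ on the piece and
\begin{equation}\label{ramp}
z|rw|\le k(|rf|+1)\le k(1+|y|).
\end{equation}

The \emph{correction} produces a prescribed displacement $c\in\R^n$. By \textbf{(H2)}, the state $-Z(s)e_i$ can be driven to the origin on $[s,s']$ with $|u|\le De^{LT}$, and hence with $|x|\le D^2(1+T)e^{LT}$. The corresponding input $w_i=u+k_0B^Tx$ of \eqref{driftless} satisfies $\int_s^{s'}\tilde Bw_i=e_i$. Since $z\le\sqrt nD$, the input $w_c=\sum_ic_iw_i$ verifies
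\begin{equation}\label{correction}
\int_s^{s'}\tilde Bw_c=c,\qquad z|w_c|\le\Gamma|c|,\qquad\Gamma=nD^3(1+k_0)(1+T)e^{LT}.
\end{equation}

\emph{(c) Moving one vector.}
We claim that on any $3n+2$ consecutive pieces, and for $|y_0|,|y_1|\le E$, there is an input $w$, depending affinely on $(y_0,y_1)$, which drives \eqref{driftless} from $y_0$ to $y_1$ with
\begin{equation}\label{vector}
z|w|\le k(1+|y|),\qquad|y|\le D\Lambda.
\end{equation}

On the first piece use the descent multiplied by $\xi^Ty_0$, and on the last one the ascent multiplied by $\xi^Ty_1$. Let $\Delta'$ and $\Delta''$ be the displacements of this descent and this ascent before multiplication. Then $\xi^T\Delta'=-1$ and $\xi^T\Delta''=1$.

Group the other pieces into $n$ consecutive triples. On the $j$-th triple consider an ascent, followed by the zero input, followed by a descent, and let $\Delta_j$ be the total displacement. The $n$ vectors $\Delta_j$ are orthogonal to $\xi$, so they are linearly dependent. Choose $r_1,\dots,r_n$ and $j_*$ with
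\[
\sum_{j=1}^nr_j\Delta_j=0,\qquad\max_j|r_j|=|r_{j_*}|=\Lambda,
\]
and multiply the input of the $j$-th triple by $r_j$. These choices do not involve $y_0$ or $y_1$. Finally, on the middle piece of the triple $j_*$ apply the correction $w_c$ with
\[
c=y_1-y_0-(\xi^Ty_0)\Delta'-(\xi^Ty_1)\Delta''.
\]

The resulting trajectory ends at $y_1$. As $\xi^Tc=0$, every ascent and descent starts from the value of $\xi^Ty$ required for \eqref{ramp}. Moreover $|c|\le2E(1+2kT)$, so \eqref{Tstar} gives $(1+T)\Gamma|c|\le\Lambda/2$. During the correction we thus have, by \eqref{correction},
\[
|y|\ge|\xi^Ty|\ge\Lambda-T\Gamma|c|\ge\Lambda/2\ge z|w|.
\]
This proves the first bound in \eqref{vector}. Integrating $|\dot y|\le z|w|$ gives the second one, because $|y|\le E+k(\Lambda+1)T+\Lambda/2\le D\Lambda$.

\emph{(d) From a vector to an ellipsoid.}
With $y$ and $w$ as in (c), put
\[
\tilde F=-\frac{wy^T}{1+|y|^2},\qquad F=k_0B^T+\tilde FZ^{-1}.
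\]
By \eqref{vector}, $\|F\|\le k_0+2k$. In the coordinates of \eqref{driftless} the closed loop matrix is $-\tilde B\tilde F$, and
\[
-\tilde B\tilde F\,(I+yy^T)=\tilde Bwy^T=\dot yy^T.
\]
Hence $I+yy^T$ solves the Lyapunov differential equation of this closed loop. Its transition matrix $Y(t)$ from the beginning of the $3n+2$ pieces therefore satisfies
\begin{equation}\label{move}
Y(t)(I+y_0y_0^T)Y^T(t)=I+y(t)y^T(t).
\end{equation}
We call this a \emph{move} from $y_0$ to $y_1$. The interval $J$ has room for $2n$ moves.

\emph{(e) Composing the moves.}
We must carry $G=E\,Z^{-1}Q\,(Z^{-1})^T$ from $G_0=EQ_0$ to $G_1=E\,Z^{-1}(s_1)Z^{-1}(s_1)^T$. Both matrices lie between $I$ and $E^2I$.

Write $G_0=I+\sum_{j=1}^np_jp_j^T$, where the $p_j$ are the columns of $(G_0-I)^{1/2}$, so $|p_j|\le E$. Make a move from $p_1$ to $0$, and let $Y$ be its final transition matrix. By \eqref{move}, $\|Y\|\le1$ and
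\[
YG_0Y^T=I+\sum_{j\ge2}(Yp_j)(Yp_j)^T.
\]
Continue with a move from $Yp_2$ to $0$, and so on. After $n$ moves, $G=I$.

The last $n$ moves are chosen backwards. Write $G_1=I+\sum_jq_jq_j^T$ in the same way, and let the last move go from $0$ to $q_1$. Now $\|Y^{-1}\|\le1$, and the value of $G$ needed before that move is $I+\sum_{j\ge2}(Y^{-1}q_j)(Y^{-1}q_j)^T$. After $n$ such choices the value needed is $I$. Thus $Q(s_1)=I$.

At the beginning of each move, $I+y_0y_0^T\le G\le E^2I$. By \eqref{vector} and \eqref{move}, it follows that $I\le G\le E^2(1+D^2\Lambda^2)I$ throughout $J$. Therefore
\[
D^{-2}E^{-1}I\le Q(t)\le D^2E(1+D^2\Lambda^2)I.
\]
This gives the stated bounds for a suitable $C(n)$. Every operation involving $Q_0$ is continuous, so we have obtained a steering.
\end{proof}

\noindent\textit{Step 3: Steering on the intervals $[t,\rho t]$.}
Given $\kappa_\pm\ge0$, we say that \eqref{control} has \emph{distortion} $(\kappa_+,\kappa_-)$ if the following holds. For all $v,\delta>0$ and all $\rho>1$ close enough to $1$, each interval $[t,\rho t]$ with $t$ large carries a steering with rate $v$ and bounds $M_\pm=e^{(\kappa_\pm+\delta)t}$.

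\begin{lemma}\label{Ldist1}
If $A,B$ are bounded, $B$ is persistent and $\nu_u<+\infty$, then \eqref{control} has distortion $(\nu_u,0)$. For fixed $v,\delta,\rho$, the gains are bounded independently of $t$ and $Q_0$.
\end{lemma}

\begin{proof}
After rescaling the input we may assume $\|B\|\le1$, and we fix $a\ge\max\{1,\sup\|A\|\}$. Take $\rho\in(1,2]$ with
\[
C(a+v)(\rho-1)\le\delta/2,\qquad(\nu_u+\delta/4)\rho\le\nu_u+\delta/2.
\]
Put $\theta=d(\rho)/2$ and $L=(\nu_u+\delta/2)/(\rho-1)$. Then $J=[t,\rho t]$ satisfies \textbf{(H1)} for large $t$. An interval $[s,s']$ as in \textbf{(H2)} contains $[s,\rho's]$, where $\rho'=1+\theta(\rho-1)/(2C)$. For large $t$ this gives
\[
C_u(s,s')\le C_u(s,\rho's)<e^{(\nu_u+\delta/4)s}\le e^{LT}.
\]
Now apply Proposition \ref{Psteer}.
\end{proof}

\begin{lemma}\label{Ldist2}
If the plant has nonuniform bounded growth with constants $(K_0,a,\eta)$ and $\nu_x<+\infty$, then \eqref{control} has distortion $(\nu_x+\eta,\eta)$.
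\end{lemma}

\begin{proof}
Let $s_1=\rho s_0$ with $s_0$ large, and $T=s_1-s_0$. Driving each $e_i$ to the origin gives a solution of $\dot Y_0=AY_0+BU_0$ with $Y_0(s_0)=I$, $Y_0(s_1)=0$ and $\|Y_0\|\le2\sqrt n\,C_x(s_0,s_1)$. Then
\[
Y_1(t)=\Phi_A(t,s_1)-Y_0(t)\Phi_A(s_0,s_1)
\]
goes from $0$ to $I$ under the input $U_1=-U_0\Phi_A(s_0,s_1)$. The matrix $Q=Y_0Q_0Y_0^T+Y_1Y_1^T$ goes from $Q_0$ to $I$.

Let $D_0=K_0e^{\eta s_1+aT}$. The identity $Y_0(t)\Phi_A(s_0,t)+Y_1(t)\Phi_A(s_1,t)=I$ implies $|x|\le D_0(|Y_0^Tx|+|Y_1^Tx|)$ for all $x$. Hence
\[
Q\ge\tfrac12D_0^{-2}e^{-2vT}I,\qquad\|Q\|^{1/2}\le e^{vT}\|Y_0\|+D_0(1+\|Y_0\|).
\]
These are the required bounds when $\rho$ is close to $1$ and $s_0$ is large. The gain
\[
F=-(U_0Q_0Y_0^T+U_1Y_1^T)Q^{-1}
\]
is continuous in $Q_0$ and satisfies $\dot Q=(A-BF)Q+Q(A-BF)^T$.
\end{proof}

\noindent\textit{Step 4: Following a model.}

\begin{lemma}\label{Lmodel}
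Let $t_0<t_1<\cdots$ tend to infinity. Assume that each $[t_i,t_{i+1}]$, of length $T_i$, carries a steering with rate $v$ and bounds $M_{\pm,i}$. For every measurable $V$ with $\|V\|\le v$ there is a gain $F$, made of values of these steerings and zero before $t_0$, such that
\[
S(t)=\Phi_{A-BF}(t,t_0)\Phi_V(t_0,t)
\]
is orthogonal at each $t_i$ and satisfies $\|S(t)^{\pm1}\|\le M_{\pm,i}\,e^{vT_i}$ on $[t_i,t_{i+1}]$. The restriction of $S$ to $[t_0,t_i]$ depends only on that of $V$, and does so continuously in the uniform norm.
\end{lemma}

\begin{proof}
We have $S(t_0)=I$. Suppose that $S(t_i)$ is orthogonal, and put $H=S(t_i)\Phi_V(t_i,t_{i+1})$. On $[t_i,t_{i+1}]$ apply the steering to $Q_0=HH^T$. Then
\[
S(t)=\big[\Phi_{A-BF}(t,t_i)H\big]\Phi_V(t_{i+1},t),
\]
and the product of the bracket with its transpose is $Q(t)$. This gives the bounds and the orthogonality of $S(t_{i+1})$. Continuity follows by induction.
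\end{proof}

If the distortion is $(\kappa_+,\kappa_-)$, we use the grid $t_i=\rho^it_0$, with $\rho$ close to $1$, $v(\rho-1)\le\delta$ and $t_0$ large. For every $V$ with $\|V\|\le v$ we obtain
\begin{equation}\label{Sbounds}
\|S(t)\|\le e^{(\kappa_++2\delta)t},\qquad\|S(t)^{-1}\|\le e^{(\kappa_-+2\delta)t}\qquad(t\ge t_0).
\end{equation}

\medskip\noindent\textit{Step 5: Calibration of the model.}
Assume that the distortion is $(\kappa_+,\kappa_-)$, and let $\mathcal S$ be a spectral set whose intervals are longer than $2(\kappa_++\kappa_-)$. Upper bounds like \eqref{Sbounds} only give an inclusion for the spectrum. To get equality, we tune the model so that the closed loop repeatedly attains prescribed bounds.

Choose $\varepsilon>\kappa_++\kappa_-$ such that all intervals of $\mathcal S$ are longer than $2\varepsilon$. Shorten each of them by $2\varepsilon$ at its right end. If there are fewer than $n$, split one of them by removing open intervals shorter than $2\varepsilon$. In this way
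\begin{equation}\label{Sset}
\mathcal S=\bigcup_{j=1}^n[l_j,r_j+2\varepsilon],\qquad l_1\le r_1<l_2\le r_2<\dots<l_n\le r_n.
\end{equation}
Define $\varphi_j$ by $\varphi_j(0)=0$ and
\begin{equation}\label{phi}
\dot\varphi_j=l_j\ \text{ on }[m!,(m+1)!)\text{ for even }m,\qquad\dot\varphi_j=r_j\ \text{ elsewhere}.
\end{equation}
There is $c_0>0$ with $\dot\varphi_{j+1}-\dot\varphi_j\ge c_0$ for $j<n$. Put
\[
\delta=\tfrac16(\varepsilon-\kappa_+-\kappa_-),\qquad g_*=\kappa_-+3\delta,\qquad v=\max\{|l_1|,|r_n|\}+10\varepsilon.
\]
Fix a grid for which \eqref{Sbounds} holds and such that $2^{1/6}$ is an integer power of $\rho$. The model will be
\[
V=\operatorname{diag}(\dot f_1,\dots,\dot f_n),\qquad f_j(t)=\varphi_j(t)+t\,g_j(t),
\]
where the continuous functions $g_j$, to be chosen, satisfy $0\le g_j\le\varepsilon$ and $|t\dot g_j|\le9\varepsilon$. Thus $\|V\|\le v$.

The matrix $X=S\operatorname{diag}(e^{f_1},\dots,e^{f_n})$ is a fundamental matrix of \eqref{closed} on $[t_0,+\infty)$, and we extend it as such to $[0,+\infty)$. Let $x_j$ be its columns and $\psi_j^T$ the rows of $X^{-1}$. We will arrange that, for all $j$ and $t\ge t_0$,
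\begin{align}
|x_j(t)|&\le e^{\varphi_j(t)+\varepsilon t},\label{ceiling}\\
|\psi_j(t)|&\le e^{-\varphi_j(t)}.\label{floor}
\end{align}
By \eqref{Sbounds}, inequality \eqref{ceiling} holds strictly wherever $g_j\le g_*$, and \eqref{floor} holds strictly wherever $g_j\ge g_*$. At grid points, $|x_j|=e^{f_j}$ and $|\psi_j|=e^{-f_j}$.

For $\tau=2^it_0$, call $[\tau,2\tau]$ a \emph{cycle of index $j$} if $i\equiv j\pmod n$. On such a cycle all the functions $g_1,\dots,g_n$ equal $g_*$, except for $g_j$ on
\[
I^-=[\tau,2^{1/3}\tau]\qquad\text{and}\qquad I^+=[2^{2/3}\tau,2\tau].
\]
On $I^\pm$, the function $g_j$ equals $g_*$ at the endpoints and $\zeta^\pm$ at their geometric mean, and is affine in $\ln t$ in between. All these points belong to the grid. We allow $\zeta^-\in[0,g_*]$ and $\zeta^+\in[g_*,\varepsilon]$, which respects the bound on $t\dot g_j$ because $6/\ln2<9$.

The parameters are chosen in chronological order. By Lemma \ref{Lmodel},
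\[
\max_{t\in I^-}e^{\varphi_j(t)}|\psi_j(t)|
\]
depends continuously on $\zeta^-$ and does not depend on later choices. It is less than $1$ for $\zeta^-=g_*$ and at least $1$ for $\zeta^-=0$. We choose $\zeta^-$ so that it equals $1$. Likewise, $\max_{I^+}e^{-\varphi_j(t)-\varepsilon t}|x_j(t)|$ is less than $1$ for $\zeta^+=g_*$ and at least $1$ for $\zeta^+=\varepsilon$, and we choose $\zeta^+$ so that it equals $1$.

Now \eqref{ceiling} and \eqref{floor} hold for all $t\ge t_0$. Moreover, each cycle of index $j$ contains a \emph{contact pair} $(s,t)$, meaning that
\begin{equation}\label{contact}
2^{1/3}s\le t\le2s,\qquad|\psi_j(s)|=e^{-\varphi_j(s)},\qquad|x_j(t)|=e^{\varphi_j(t)+\varepsilon t}.
\end{equation}
For large $m$, the interval $[2^{-n-1}(m+1)!,(m+1)!]$ lies in $[m!,(m+1)!]$ and contains cycles of every index. On it, $\varphi_j(t)/t$ tends uniformly to $l_j$ along even $m$ and to $r_j$ along odd $m$. We call the contact pairs in these intervals \emph{even} and \emph{odd}, respectively.

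\medskip\noindent\textit{Step 6: Computation of the spectrum and end of proof.}
Write $\Phi=\Phi_{A-BF}$, $r_0=-\infty$ and $l_{n+1}=+\infty$. By \eqref{Sset}, $\gamma\notin\mathcal S$ if and only if
\begin{equation}\label{gap}
r_k+2\varepsilon<\gamma<l_{k+1}\quad\text{for some }k\in\{0,\dots,n\}.
\end{equation}

Assume \eqref{gap}, and let $P=\sum_{j\le k}x_j\psi_j^T$. Then $\Phi(t,s)P(s)=\sum_{j\le k}x_j(t)\psi_j^T(s)$, and similarly for $I-P$. By \eqref{ceiling} and \eqref{floor},
\begin{equation}\label{dich}
\begin{array}{rcll}
\|\Phi(t,s)P(s)\|&\le&Me^{\varepsilon s+(r_k+\varepsilon)(t-s)}&\text{for }t\ge s,\\
\|\Phi(t,s)[I-P(s)]\|&\le&Me^{\varepsilon s-(l_{k+1}+\varepsilon)(s-t)}&\text{for }t\le s,
\end{array}
\end{equation}
where the first line is omitted if $k=0$ and the second if $k=n$. After the shift by $\gamma$, the two decay rates are $\gamma-r_k-\varepsilon$ and $l_{k+1}+\varepsilon-\gamma$. Both exceed $\varepsilon$, so $\gamma\notin\Sigma_{NU}(A-BF)$. The cases $k=n$ and $k=0$ of \eqref{dich} also show that $F$ is admissible.

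Conversely, suppose that the system shifted by $\gamma$ has a NUED with data $P',\lambda',\varepsilon'$. Let $y\ne0$ have its last nonzero coordinate in position $j$. Then
\begin{equation}\label{upperexp}
\chi^+(Xy)=r_j+\varepsilon.
\end{equation}
Indeed, \eqref{ceiling} gives the upper bound. At the times $t$ of the odd contact pairs of index $j$, the previous columns are at most $e^{-c_0t}|x_j(t)|$, which gives the lower bound.

By Lemma \ref{Lexp}, the range of $P'(0)$ consists of $0$ and the initial values of the solutions with $\chi^+<\gamma$. So \eqref{upperexp} shows that the constant projector $\Pi=X^{-1}P'X$ has range $\operatorname{span}\{e_1,\dots,e_k\}$ for some $k$. We prove \eqref{gap} for this $k$.

If $k<n$, then $e_{k+1}^T\Pi=0$, and hence
\[
\psi_{k+1}^T(s)=e_{k+1}^TX^{-1}(0)\,\Phi(0,s)[I-P'(s)].
\]
The dichotomy gives $|\psi_{k+1}(s)|\le M'e^{-(\gamma+\lambda'-\varepsilon')s}$. Evaluating along even contact pairs of index $k+1$, we get $l_{k+1}\ge\gamma+\lambda'-\varepsilon'>\gamma$.

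If $k\ge1$, then
\[
\Phi(t,s)P'(s)=\sum_{j\le k}x_j(t)\psi_j^T(s)+\sum_{j\le k<i}\Pi_{ji}\,x_j(t)\psi_i^T(s).
\]
At an odd contact pair of index $k$, the term $x_k(t)\psi_k^T(s)$ has norm $e^{\varepsilon t+r_k(t-s)}$. Relative to it, the other terms of the first sum are $O(e^{-c_0(t-s)})$ and those of the second are $O(e^{-c_0s})$. They are negligible for large $s$, by \eqref{contact}. Put $\gamma'=\gamma-\lambda'$. Along these pairs the dichotomy yields
\[
\varepsilon t+r_k(t-s)\le\varepsilon's+\gamma'(t-s)+O(1).
\]
Lemma \ref{Lexp} and \eqref{upperexp} give $\gamma'\ge r_k+\varepsilon$. Since $t-s\le s$,
\[
(\varepsilon-\varepsilon')s\le(\gamma'-r_k-\varepsilon)(t-s)+O(1)\le(\gamma'-r_k-\varepsilon)s+O(1).
\]
Letting $s\to+\infty$, we find $r_k+2\varepsilon\le\gamma'+\varepsilon'<\gamma$. This proves \eqref{gap}, and therefore $\Sigma_{NU}(A-BF)=\mathcal S$.

With the distortion provided by Lemma \ref{Ldist1} the gain is bounded, and we obtain Theorem \ref{T1} i). With that of Lemma \ref{Ldist2} we obtain $\mathcal R\le2\nu_x+4\eta$. If the relevant exponent is infinite there is nothing to prove. Together with Step 1, this completes both proofs. \qed

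\subsection{Proof of Theorem \ref{T3}}
Assume again that $\|B\|\le1$ and $\|A\|\le a$, with $a\ge1$.

Suppose that a gain with $\|F\|\le K$ assigns the point $\{-a-2\}$. By Lemma \ref{Lwidth} with $\ell=0$, this same gain satisfies \eqref{stable} with $\lambda=a+1$ and every $\varepsilon\in(0,1)$. Letting $\varepsilon\to0$ in Lemma \ref{Lcost}, we obtain $\nu_u(\rho)=0$ and $d(\rho)\ge K^{-2}$ for all $\rho>1$.

Conversely, assume that $\nu_u=0$ and $\theta=\frac12\inf_\rho d(\rho)>0$. Write a given spectral set as $\mathcal S=\bigcup_{j=1}^n[l_j,r_j]$, repeating intervals if necessary. Let $V=\operatorname{diag}(\dot\varphi_1,\dots,\dot\varphi_n)$, with $\varphi_j$ as in \eqref{phi}, and fix $v>\sup\|V\|$.

We apply Proposition \ref{Psteer} with $L=1$. For each integer $q\ge1$ there is $\tau_q$ such that, for $t\ge\tau_q$, the interval $[t,t+t/q]$ has length at least $T_*$ and satisfies \textbf{(H1)} and \textbf{(H2)}. For \textbf{(H2)}, note that each interval $[s,s']$ in question contains $[s,\rho's]$ with $\rho'=1+\theta/(2Cq)$, and that $C_u(s,\rho's)<e^{s/(2q)}\le e^{t/q}$ for large $t$. We may assume that $\tau_q$ increases to infinity.

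Put $t_0=\tau_1$ and $t_{i+1}=t_i+t_i/q_i$, where $q_i$ is the largest $q$ with $\tau_q\le t_i$. The steps have length at least $1$, so $t_i\to+\infty$, $q_i\to+\infty$ and $t_{i+1}-t_i=o(t_i)$. Lemma \ref{Lmodel} provides a bounded gain for which
\[
\Phi_{A-BF}(t,s)=S(t)\Phi_V(t,s)S^{-1}(s),\qquad\|S(t)^{\pm1}\|\le M_\delta e^{\delta t}\quad\text{for every }\delta>0.
\]
The solution $e^{\varphi_j}Se_j$ has $\chi^-=l_j$ and $\chi^+=r_j$. By Lemma \ref{Lexp}, $\mathcal S\subset\Sigma_{NU}(A-BF)$.

If $\gamma$ is at distance $\lambda>0$ from $\mathcal S$, the diagonal system with matrix $V-\gamma I$ has a dichotomy with rate $\lambda$ and nonuniformity $0$. Since $t+s\le2s+|t-s|$, the shifted closed loop satisfies the dichotomy estimates with rate $\lambda-\delta$ and nonuniformity $2\delta$. Taking $\delta<\lambda/3$ shows that $\gamma\notin\Sigma_{NU}(A-BF)$. \qed

\subsection{Proof of the corollaries}

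\begin{proof}[Proof of Corollary \ref{C1}]
If $\varepsilon>\nu_u$, take $\delta=(\varepsilon-\nu_u)/4$ and $V=-(\lambda+\varepsilon)I$. Lemma \ref{Ldist1} and \eqref{Sbounds} give a bounded gain with
\[
\|\Phi_{A-BF}(t,s)\|\le Me^{(\nu_u+2\delta)t+2\delta s-(\lambda+\varepsilon)(t-s)}\le Me^{\varepsilon s-\lambda(t-s)}.
\]
If $\varepsilon<\nu_u$, apply Lemma \ref{Lcost} with a $\rho$ such that $\nu_u(\rho)>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
For some $c>0$, the event $\Omega_0=\{W(0,\sigma)\ge cI\}$ has positive probability. In particular, $\mathbb E\|\mathbf B\|^2>0$. By Birkhoff's theorem, almost every $\omega$ has two properties. First, $d(\rho)=\mathbb E\|\mathbf B\|^2$ for all $\rho>1$. Second, for every $\delta>0$ and all large $t$ there is $s\in[t,(1+\delta)t]$ with $\vartheta_s\omega\in\Omega_0$.

Use the zero input until time $s$, and then Kalman's input on $[s,s+\sigma]$. With $a=\sup\|\mathbf A\|$, this gives $C_u(t,\rho t)=O(e^{a\delta t})$ whenever $\delta<\rho-1$. Hence $\nu_u=0$, and Theorem \ref{T3} applies.
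\end{proof}

\section{Conclusions and comments}
For bounded coefficients, bounded gains and persistent $B$, three quantities turn out to be equal: the growth exponent of the cost of null control, the infimum of the nonuniformities compatible with every decay rate, and half the resolution of spectrum assignment. Thus an exponential loss of controllability is paid for, at an exact rate, in the length of the spectral intervals.

Several questions are not settled here.

\smallskip\noindent a) When $\nu_u>0$, Theorem \ref{T1} does not decide the critical length $2\nu_u$. Our bound on the gain diverges as this length is approached.

\smallskip\noindent b) Particular sets containing shorter intervals may still be assignable, for instance the spectrum of the plant itself. Describing all of them for a given system will require finer invariants than one exponent.

\smallskip\noindent c) For $\eta>0$, the two bounds in Theorem \ref{T2} do not meet, and the exact value of $\mathcal R$ remains to be found.

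\end{document}
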